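# Limits of CHEX: Tight Bounds for Stable Channel Selection in Rotationally Invariant Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The CHEX method of Hou et al. treats channel pruning as column subset selection. It regrows pruned channels at random and prunes again by leverage scores. We ask how far this procedure can be improved when the weights are frozen.

Our model is a layer with $n\to\infty$ channels, Haar-distributed right singular vectors, and a nonconstant limiting spectrum in a fixed positive interval. A constant fraction of the channels is kept. The squared reconstruction error is then of order $n$, and a good selection improves on a random one by a multiple of $\sqrt n$. For every such spectrum, we determine the largest multiple attainable by noise-stable rules, up to factors that depend only on the fraction kept.

We also compute the exact asymptotic gain of one CHEX step when half of the singular values equal $s$, half equal $1$, and half of the channels are kept. As $s$ grows, the multiple is $\Theta(s)$ for the best one-shot spectral score, $\Theta(s^{3/2}\sqrt{\log s})$ for one CHEX step with regrowing factor $3/(2s)$, and $\Theta(s^2)$ for the best subset. On these layers no stable rule, and in particular no fixed number of CHEX steps, beats the single tuned step by more than a constant factor.

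## 1. Introduction

Channel pruning keeps a subset of the columns of a weight matrix. CHEX [1] judges the subset by how well it reconstructs the matrix, which is the column subset selection (CSS) problem. Its search alternates two stages. One regrows a fraction $\delta$ of the channels at random, and the other retains those with the largest leverage scores.

Existing theory does not say how good this search is. The convergence bound in [1] does not depend on the rule that generates the masks. The leverage score guarantee of [2] needs the retained scores to carry almost all of the total score. Volume sampling is optimal in the worst case [3, 4], but on the layers studied here its expected error is within $O(1)$ of that of a random subset.

We study rotationally invariant layers. They include tall Gaussian matrices, which are relevant because CHEX trains from a random initialization. Within this model, our contributions are as follows.

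- We prove a limit on the gain of every stable rule, for every spectrum. A rule that regrows geometrically fewer channels at each stage attains the limit up to a constant depending on the sparsity.
- For two-level spectra at 50% sparsity, we give the asymptotic gain of one CHEX step in closed form. With a tuned regrowing factor, it beats all one-shot spectral scores by a factor that is unbounded in the condition number, and it meets the stable limit up to a constant.
- On the same layers, we prove that any fixed number of CHEX steps is stable. Repeating the step therefore cannot close the remaining unbounded gap to the best subset.

## 2. Methodology

### 2.1. Layer model

The weight matrix is $W=W_0Q^\top$, with one column for each of $n$ channels. Here $W_0$ is deterministic and $Q$ is Haar on $SO(n)$. Put $G=W^\top W$. We keep $c$ channels and write $\rho=c/n$ and $v=\rho(1-\rho)$.

**Assumption 1.** As $n\to\infty$, $\rho$ converges in $(0,1)$. The eigenvalues of $G$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to a law that is not a point mass.

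A Gaussian layer with fan-in $\gamma n$, $\gamma>1$, fits this model after scaling and conditioning on its singular values.

**Definition 2.1 (Gain).** For $|S|=c$, let $\mathcal E(S)=\|W-W_SW_S^\dagger W\|_F^2$. The gain of $S$ is $\Gamma(S)=\mathbb E\,\mathcal E(S_0)-\mathcal E(S)$, where $S_0$ is any fixed $c$-subset.

Let $\Pi_S$ be the coordinate projection onto $S$, and let $B=G^2$. Then $\mathcal E(S)=\operatorname{tr}G-H(\Pi_S)$, where
$$H(\Pi)=\operatorname{tr}\big((\Pi G\Pi)^\dagger B\big)$$
is defined for every orthogonal projection $\Pi$ of rank $c$.

Write $\langle X\rangle$ for the normalized trace. Define
$$L=G(G+\lambda)^{-1}-\rho,\qquad g=\lambda(G+\lambda)^{-1}(B-\kappa G)(G+\lambda)^{-1},\tag{1}$$
where $\lambda>0$ and $\kappa$ are fixed by $\langle L\rangle=\langle g\rangle=0$. The spectrum enters our bounds through
$$a=\frac{\langle g^2\rangle}{v},\quad b=\frac{\langle gL\rangle}{v},\quad r=\frac{\langle L^2\rangle}{v},\quad \mu=1-r,\quad \Lambda=\log\frac e\mu .$$
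We use the same letters for these numbers and their limits. They satisfy $a>0$, $0<\mu<1$ and $b^2\le ar$.

### 2.2. Pruning and regrowing stages

A *one-shot spectral rule* keeps the $c$ largest diagonal entries of a symmetric matrix $\Phi$ that shares the eigenvectors of $G$ and has deterministic eigenvalues. We normalize so that $\langle\Phi\rangle=0$ and $\langle\Phi^2\rangle=1$, and require $\|\Phi\|=O(1)$. Magnitude pruning and leverage score pruning are examples.

Algorithm 1 is the regrowing stage of [1] followed by its pruning stage, with no weight update between them. Inactive columns count as zero when leverage scores are computed. Including them instead corresponds to $\delta=1-\rho$.

> **Algorithm 1: One CHEX step with regrowing factor $\delta$.**
> 1. Given $S$, compute $\epsilon_j=\|w_j-W_SW_S^\dagger w_j\|^2$ for $j\notin S$.
> 2. Sample $\lceil\delta n\rceil$ of these channels without replacement, with weights $e^{\epsilon_j}$. Add them to $S$ to form $U$.
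> 3. Keep the $c$ channels with the largest rank-$c$ leverage scores in $W_U$.

### 2.3. Stable rules

Let $O_t$ be Brownian motion on $SO(n)$, started at $I$ and independent of $W$. Time is scaled so that $\mathbb E\,O_tXO_t^\top=e^{-t}X$ for traceless symmetric $X$.

**Definition 2.2 (Stability).** A rule $S(W,\omega)$ with independent random seed $\omega$ is stable if there are $t_n\to0$ with $nt_n\to\infty$ such that
$$|S(W,\omega)\,\triangle\,S(WO_{t_n}^\top,\omega)|=o_P(n).$$

The definition places no limit on running time.

### 2.4. Regrowing on a decaying schedule

Let $M$ be a function of a Haar-random projection $P$. Its *linear part* is its $L^2$ projection onto the functions $P\mapsto\operatorname{tr}(XP)$, with $X$ traceless and symmetric.

> **Algorithm 2: Decaying regrowth.**
> 1. Set $J=1+\lfloor\log_4(1/\mu)\rfloor$ and $\alpha_k=2^{-k}\min(\rho,1-\rho)$.
> 2. Fix disjoint blocks $\mathcal C_1,\dots,\mathcal C_J$ of sizes $\lfloor\alpha_kn\rfloor$, and set $c_k=\lfloor2^{-k}|\mathcal C_k|\rfloor$. Start with a fixed set $S$ of $c-\sum_kc_k$ channels outside the blocks.
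> 3. For $k=1,\dots,J$:
>    - For rank-$c_k$ projections $P$ on $\mathbb R^{\mathcal C_k}$, let $M_k(P)$ be the average of $H(\Pi_S+P+\sum_{j>k}P_j)$. The $P_j$ are independent Haar projections of rank $c_j$ on $\mathbb R^{\mathcal C_j}$.
>    - Let $\operatorname{tr}(X_kP)$ be the linear part of $M_k$. Add to $S$ the $c_k$ channels with the largest diagonal entries of $X_k$.

## 3. Theoretical Justification

Assumption 1 holds throughout, and the proofs are in the Appendix. Let $\vartheta(p)$ be the standard normal density at its $p$-quantile.

**Theorem 1 (Limit of stable rules).** *Let*
$$\mathcal A=\sqrt a\,\Lambda^{3/2}+|b|\sqrt{\Lambda/\mu}.$$

1. *There is an absolute constant $C_0$ such that every stable rule has $\mathbb P(\Gamma\ge C_0\mathcal A\sqrt n)\to0$.*
2. *Algorithm 2 is stable and has $\mathbb P(\Gamma\ge\mathcal A\sqrt n/C_\rho)\to1$, where $C_\rho$ depends only on $\rho$.*

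**Proposition 1 (Reference points).**

1. *A one-shot spectral rule has $\Gamma/\sqrt n=\sqrt2\,\vartheta(\rho)\langle g\Phi\rangle/v+o_P(1)$. The largest value is $\vartheta(\rho)\sqrt{2a/v}$, attained by $\Phi\propto g$.*
2. *With probability tending to one, $\max_S\Gamma(S)/\sqrt n$ equals $\sqrt{a/\mu}+|b|/\mu$ up to factors depending only on $\rho$.*
3. *Volume sampling, which draws $S$ with probability proportional to $\det G_{SS}$, has $\mathbb E\Gamma=O(1)$.*

The *two-level layer* has $n/2$ singular values equal to $s>1$ and $n/2$ equal to $1$. For this layer we take $c=n/2$.

**Theorem 2 (CHEX on the two-level layer).** *Fix $s>1$ and start from a uniformly random $c$-subset.*

1. *Any fixed number of CHEX steps, with any fixed regrowing factors in $(0,1/2]$, is a stable rule.*
2. *After one step with factor $\delta\in(0,1/2]$, $\Gamma/\sqrt n$ converges in probability to*
$$\gamma(s,\delta)=\vartheta\!\Big(\frac1{1+2\delta}\Big)(1+2\delta)^{5/2}\sqrt{\frac\delta2}\;\frac{s(s^2-1)}{(1+2\delta s)^2}.\tag{2}$$
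3. *As $s\to\infty$, the best factor is $\delta\sim3/(2s)$, and it gives $\gamma\sim\frac{3\sqrt6}{32}s^{3/2}\sqrt{\log s}$.*

**Remark.** For the two-level layer, (1) gives $\lambda=s$, $r=\big(\frac{s-1}{s+1}\big)^2$, $a=s^2r$ and $b=sr$. For $s\ge3$ the results combine as follows.

| Selection | $\Gamma/\sqrt n$ as $n\to\infty$ |
|---|---|
| Volume sampling (in expectation) | $0$ |
| Best one-shot spectral rule | $\frac2{\sqrt\pi}\frac{s(s-1)}{s+1}$ |
| One CHEX step, $\delta=3/(2s)$ | $\Theta(s^{3/2}\sqrt{\log s})$ |
| Best stable rule | $\Theta(s^{3/2}\sqrt{\log s})$ |
| Best subset | $\Theta(s^2)$ |

## 4. Ablation Analysis

These comparisons come from the formulas above and involve no experiments.

**Regrowing factor.** At $s=100$, formula (2) takes the following rounded values.

| $\delta$ | 0.001 | 0.015 | 0.1 | 0.3 | 0.5 (full) |
|---|---|---|---|---|---|
| $\gamma$ | 99 | 387 | 200 | 128 | 111 |

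Full regrowth is the same as one-shot leverage pruning. Regrowing only a few channels can therefore improve the selection, in addition to saving computation.

**Pruning criterion.** By Proposition 1, one-shot leverage pruning achieves a fraction of the best one-shot gain. That fraction is the correlation between $g$ and the projection onto the top $c$ eigenvectors, and it can be arbitrarily small. For example, let a fraction $\varepsilon<\rho$ of the eigenvalues equal $2$, and let the rest be distinct points of $[1,1+1/n]$. The correlation then tends to $\sqrt{\varepsilon(1-\rho)/(\rho(1-\varepsilon))}$.

## 5. Related Works

**Column subset selection** has mostly been studied in the worst case. This includes leverage scores [2], volume sampling [3, 4, 5] and column exchange [6]. Dereziński et al. [7] describe the leading-order error of a random sketch through the parameter $\lambda$ in (1). Under Assumption 1 all subsets have the same error to leading order, so such results do not separate the rules compared here.

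**Barriers for stable algorithms** go back to the overlap gap method [8] and its ensemble form [9]. Applications to matrices include submatrix recovery [10] and matrix discrepancy [11]. Huang and Sellke [12] obtain exact thresholds for Lipschitz algorithms in Gaussian spin glasses. Our objective is not Gaussian and our stability requirement is weaker, while our threshold is tight only up to constants. The correlation inequality at the end of Section A4 is an idea of Huang and Sellke [13]. Algorithm 2 is in the spirit of Subag's incremental optimization [14].

**Proof tools.** Lemma 1 adapts the Stein kernel comparison of Nourdin, Peccati and Viens [15] to $SO(n)$. Lemma 2 combines an identity familiar from determinantal processes [16] with second-order freeness [17]. Lemma 4 combines Frostman-type counting with loop erasure.

## 6. Conclusion

On rotationally invariant layers, the gain of stable channel selection is determined, up to constants, by three spectral statistics. On two-level layers, one CHEX step reaches this limit once its regrowing factor is of order $1/s$. Much better subsets exist when $s$ is large, but no stable rule finds them.

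## References

[1] Z. Hou et al. CHEX: CHannel EXploration for CNN model compression. CVPR, 2022.

[2] D. Papailiopoulos, A. Kyrillidis, C. Boutsidis. Provable deterministic leverage score sampling. KDD, 2014.

[3] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory Comput., 2006.

[4] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.

[5] I. Kozyrev, A. Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576.

[6] A. Osinsky, I. Kozyrev. Subset selection for matrices by column exchange. arXiv:2604.14418.

[7] M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections. NeurIPS, 2020.

[8] D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. Ann. Probab., 2017.

[9] W.-K. Chen, D. Gamarnik, D. Panchenko, M. Rahman. Suboptimality of local algorithms for a class of max-cut problems. Ann. Probab., 2019.

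[10] D. Gamarnik, A. Jagannath, S. Sen. The overlap gap property in principal submatrix recovery. arXiv:1908.09959.

[11] E. C. Kızıldağ, S. Li. Stable and online algorithms for random matrix discrepancy. arXiv:2610.01591.

[12] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. Comm. Pure Appl. Math., 2025.

[13] B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.

[14] E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.

[15] I. Nourdin, G. Peccati, F. Viens. Comparison inequalities on Wiener space. Stochastic Process. Appl., 2014.

[16] A. Kulesza, B. Taskar. Determinantal point processes for machine learning. Found. Trends Mach. Learn., 2012.

[17] J. Mingo, M. Popa. Real second order freeness and Haar orthogonal matrices. J. Math. Phys., 2013.

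[18] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[19] A. James, A. Constantine. Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. Proc. London Math. Soc., 1974.

[20] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[21] H. Bercovici, D. Voiculescu. Free convolution of measures with unbounded support. Indiana Univ. Math. J., 1993.

# Appendix

## A1. Notation and tools

Constants $C$ do not depend on $n$, and "w.h.p." means with probability tending to one. For rank-$c$ projections, put
$$D_\Pi=(\Pi-\rho)/v,\qquad q(\Pi,\Pi')=v\langle D_\Pi D_{\Pi'}\rangle\in[-1,1].$$
For subsets, $1-q(S,S')=|S\triangle S'|/(2vn)$. This is a metric of diameter at most $2$.

Give $SO(n)$ the Frobenius metric, with inner product $X\cdot Y$ and Laplacian $\Delta$. The gradient $\nabla F(Q)$ is the antisymmetric matrix with $\frac d{du}F(Qe^{uX})|_{u=0}=\nabla F(Q)\cdot X$. It has Haar mean zero. The process $O_t$ has generator $\Delta/n$ and independent increments $O_{t'}O_t^\top$. We use three known facts.

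**(F1) Concentration [18].** The Ricci curvature is $(n-2)/4$. Under Haar measure, and under the law of $O_t$, an $\ell$-Lipschitz function satisfies
$$\mathbb P(|F-\mathbb EF|\ge u)\le2e^{-(n-2)u^2/(8\ell^2)},\qquad \operatorname{Var}F\le C\ell^2/n.$$
The operator $e^{u\Delta}$ multiplies Lipschitz constants by at most $e^{-(n-2)u/4}$. It commutes with $\nabla$ because the metric is bi-invariant.

**(F2) Spectrum [19].** On functions of a rank-$c$ projection, $-\Delta$ has eigenvalue $0$ on constants and $n$ on centered linear functions. All other eigenvalues are at least $2n-2$. Also, $\mathbb EO_t=e^{-t(n-1)/(2n)}I$, so $\mathbb E\|O_t-I\|_F^2\le tn$.

**(F3) Second-order freeness [17].** Let $X_i,X_i',D,D'$ be deterministic traceless symmetric matrices of bounded norm, and write $\hat X=QXQ^\top$. For fixed $j,k$,
$$\operatorname{Cov}\Big(\operatorname{tr}\prod_{i\le j}\hat X_iD,\ \operatorname{tr}\prod_{i\le k}\hat X'_iD'\Big)=\mathbf 1_{j=k}\langle DD'\rangle^j\sum_\pi\prod_i\langle X_iX'_{\pi(i)}\rangle+o(1).$$
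Here $\pi$ runs over the $2j$ maps $i\mapsto m\pm i \pmod j$, counted with multiplicity. The error is uniform, since every sequence of such matrices has a subsequence with convergent joint moments.

By (F1) and (F2), for fixed $\Pi,\Pi'$ and $t\in[0,\infty]$,
$$\mathbb P\big(|q(\Pi,O_t^\top\Pi'O_t)-e^{-t}q(\Pi,\Pi')|>n^{-1/4}\big)\le e^{-\Omega(n^{3/2})}.\tag{3}$$

Call a smooth $F$ *regular* if $\|\nabla F\|_{\rm op}\le C$ and $\nabla F$ is $C$-Lipschitz in Frobenius norm. Such an $F$ is $C\sqrt n$-Lipschitz, so it has variance $O(1)$.

A *word* is a product of boundedly many matrices of bounded norm. Each factor is deterministic, or $Q$ or $Q^\top$, or a fixed smooth function of a symmetric polynomial in these. Traces of words, and averages of such traces, are regular. Their gradients are also $C$-Lipschitz in the deterministic factors. To see this, apply the product rule and then change one factor at a time. A smooth factor is handled by writing $\phi(X)=\int\hat\phi(y)e^{iyX}dy$ and using Duhamel's formula, whose constants are polynomial in $y$.

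**Lemma 1.** *Let $(F_x)$ be a family of $e^{O(n)}$ uniformly regular functions, and let $F_x^\circ=F_x-\mathbb EF_x$.*

1. *Let $(\tilde F_x)$ be centered Gaussian with the same covariance. For each $\varepsilon>0$,*
$$\mathbb P\big(|\max_xF_x^\circ-\mathbb E\max_x\tilde F_x|>\varepsilon\sqrt n\big)\le e^{-\Omega(n)}.$$
2. *Suppose $x$ is a tuple of matrices and $\nabla F_x$ is $C$-Lipschitz in $x$. For each fixed $O\in SO(n)$, w.h.p. all $x,x'$ satisfy*
$$|F_x^\circ(OQ)-F_{x'}^\circ(Q)|\le C(\|O-I\|_F+\|x-x'\|_F).$$

*Proof.* Let $U_y=\int_0^\infty e^{u\Delta}F_y^\circ\,du$. By (F1), $\nabla U_y$ is $C/n$-Lipschitz. It has mean zero and the group has diameter $O(\sqrt n)$, so $\|\nabla U_y\|_F\le C/\sqrt n$. Hence $K_{xy}=\nabla F_x\cdot\nabla U_y$ is $C/\sqrt n$-Lipschitz. Integration by parts gives $\mathbb EK_{xy}=\operatorname{Cov}(F_x,F_y)$. By (F1) and a union bound,
$$\mathbb E\max_{x,y}|K_{xy}-\mathbb EK_{xy}|\le Cn^{-1/2}.$$

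Let $\Psi(f)=\beta^{-1}\log\sum_xe^{\beta f_x}$. Then $|\Psi-\max|\le Cn/\beta$ and $\sum|\partial_{xy}\Psi|\le2\beta$. Integrating by parts on the group and in Gaussian space gives
$$\Big|\frac d{du}\mathbb E\Psi(\sqrt uF^\circ+\sqrt{1-u}\,\tilde F)\Big|=\frac12\Big|\sum_{x,y}\mathbb E\big[\partial_{xy}\Psi\,(K_{xy}-\mathbb EK_{xy})\big]\Big|\le\frac{C\beta}{\sqrt n}.$$
With $\beta=n^{3/4}$, the expected maxima differ by $O(n^{1/4})$. The maximum is $C\sqrt n$-Lipschitz, so (F1) proves part 1.

In part 2, the difference has mean zero and Lipschitz constant at most $C(\|O-I\|_F+\|x-x'\|_F)$. Apply (F1) at a large multiple of this constant and take a union bound. ∎

## A2. Covariance of the objective

In this section $B$ need not equal $G^2$. We only require $(G,B,\Phi)$ to be the conjugate by $Q$ of a deterministic triple of bounded symmetric matrices, with $G$ as in Assumption 1 and $\langle\Phi\rangle=0$.

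**Lemma 2.** *Uniformly over rank-$c$ projections,*
$$\operatorname{Cov}(H(\Pi),H(\Pi'))=\xi(q(\Pi,\Pi'))+o(1),\qquad \xi(q)=\frac{2aq}{1-rq}+\frac{2b^2q^2}{(1-rq)^2}.$$
*Moreover, $\operatorname{Cov}(H(\Pi),\operatorname{tr}\Phi D_\Pi)=2\langle g\Phi\rangle/v+o(1)$.*

*Proof.* Write $D=D_\Pi$. Then $D^{-1}=\Pi-(1-\rho)$, and
$$L+D^{-1}=(G+\lambda)^{-1}\big(G\Pi-\lambda(I-\Pi)\big).$$
The absolute determinant of the right side is $\lambda^{n-c}\det(\Pi G\Pi|_{\operatorname{ran}\Pi})/\det(G+\lambda)$. Replace $(G,\lambda)$ by $(G+\varepsilon B,\lambda(1+\varepsilon\kappa))$ and differentiate the logarithm at $\varepsilon=0$. The derivative of $L$ is $g$. Thus, up to a constant independent of $Q$ and $\Pi$, we have $H=H_1$, where
$$H_z(\Pi)=\operatorname{tr}\big(g(zL+D^{-1})^{-1}\big).$$

For $z\in[0,1]$, the spectrum of $\rho+zL$ lies in $[\eta,1-\eta]$ for a fixed $\eta>0$. Since
$$zL+D^{-1}=(\rho+zL-\tfrac12)+(\Pi-\tfrac12),$$
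this matrix has inverse of norm at most $1/\eta$. In particular $H$ is regular. The inverse stays bounded on a fixed complex neighborhood of $[0,1]$. By (F1), the bilinear covariance of $H_z(\Pi)$ and $H_z(\Pi')$ is uniformly bounded and holomorphic there.

Near zero, $H_z=\sum_{j\ge1}(-z)^{j-1}\operatorname{tr}(gD(LD)^{j-1})$. By (F3), traces with different $j$ are asymptotically uncorrelated. For equal $j$, two of the maps $\pi$ pair $g$ with $g$, and the other $2(j-1)$ pair each $g$ with an $L$. The covariance of the $j$-th traces is therefore
$$2q^j\big(ar^{j-1}+(j-1)b^2r^{j-2}\big)+o(1).$$
Along any sequence on which $q$ and the parameters converge, Vitali's theorem gives the limit $2aq/(1-z^2rq)+2z^2b^2q^2/(1-z^2rq)^2$. Set $z=1$. The second claim follows in the same way, with only $j=1$ contributing. ∎

## A3. Selection by a score

**Lemma 3.** *Let $M(S)=f(Q^\top\Pi_SQ)$ be regular. Let $Y(S)=\operatorname{tr}(Q\Phi_0Q^\top D_S)$, where $\Phi_0$ is bounded, traceless and symmetric, and suppose $\operatorname{Var}Y$ is bounded away from zero. The maximizer $S^*$ of $Y$ satisfies*
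$$\frac{M(S^*)-\mathbb EM}{\sqrt n}=\vartheta(\rho)\frac{\operatorname{Cov}(M,Y)}{\sqrt{v\operatorname{Var}Y}}+o_P(1).$$
*Here the moments are taken at a fixed subset.*

*Proof.* Let $\beta=\operatorname{Cov}(M,Y)/\operatorname{Var}Y$ and $R=M-\mathbb EM-\beta Y$. Averaging $D_{S'}$ over the rotations that fix $\Pi_S$ gives $q(S,S')D_S$. Therefore
$$\operatorname{Cov}(R(S),Y(S'))=0,\qquad \operatorname{Cov}(Y(S),Y(S'))=q(S,S')\operatorname{Var}Y.$$
So the Gaussian counterparts $\tilde R$ and $\tilde Y$ are independent, and we may write
$$\tilde Y(S)=\sqrt{\operatorname{Var}Y/(vn)}\sum_jz_j(\mathbf 1_{j\in S}-\rho)$$
with independent standard normal $z_j$. The law of large numbers and Lemma 1 give $Y(S^*)/\sqrt n=\vartheta(\rho)\sqrt{\operatorname{Var}Y/v}+o_P(1)$.

It remains to show that $R(S^*)=o_P(\sqrt n)$. Some signed permutation $\sigma\in SO(n)$ with $\|\sigma-I\|_F^2=2|S\triangle S'|$ maps $S$ to $S'$. Regularity and (F1) then give
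$$\operatorname{Var}(R(S)-R(S'))\le C|S\triangle S'|/n.$$

Fix $\eta>0$ and let $\tilde S$ maximize $\tilde Y$. The following hold w.h.p.

- Every $S$ with $|S\triangle\tilde S|>\eta n$ has $\tilde Y(S)\le\tilde Y(\tilde S)-\eta'\sqrt n$, for a constant $\eta'>0$. This holds because the normal law has no atoms.
- Every other $S$ has $|\tilde R(S)|\le C\sqrt{\eta n}$. This follows from independence, the variance bound and a union bound.
- Every $S$ has $|\tilde R(S)|\le C\sqrt n$.

For a small fixed $\varepsilon>0$, it follows that $\max(\tilde Y\pm\varepsilon\tilde R)\le\max\tilde Y+C\varepsilon\sqrt{\eta n}$ w.h.p. Gaussian concentration and Lemma 1 transfer this bound to $(Y,R)$, up to $o_P(\sqrt n)$. Since
$$\pm\varepsilon R(S^*)\le\max(Y\pm\varepsilon R)-\max Y,$$
we get $|R(S^*)|\le C\sqrt{\eta n}+o_P(\sqrt n)$. Let $\eta\to0$. ∎

**Proof of Proposition 1.** Part 1 follows from Lemmas 2 and 3 and Cauchy–Schwarz, since (F3) gives $\operatorname{Var}Y=2\langle\Phi^2\rangle/v+o(1)$.

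For part 2, Lemma 1 reduces the claim to a Gaussian maximum. This is at most $\sqrt{2n(\xi(1)+o(1))\log2}$ in expectation. Random choice gives $e^{n/C_\rho}$ subsets with pairwise $|q|\le1/2$. The Taylor coefficients of $\xi$ are nonnegative, so $|\xi(q)|\le|q|\xi(1)$. Sudakov's inequality now gives a lower bound of order $\sqrt{n\xi(1)}$. Finally, $\xi(1)=2a/\mu+2b^2/\mu^2$.

For part 3, $\sum_S\det G_{SS}$ is deterministic. By symmetry, the expected gain is $\mathbb E[\Gamma(S)\det G_{SS}]/\mathbb E\det G_{SS}$ for a fixed $S$. By (F1), $\log\det G_{SS}$ is sub-Gaussian with bounded parameter, and $\Gamma(S)$ is centered with bounded variance. Apply Cauchy–Schwarz. ∎

## A4. The limit of stable rules

The main step extracts from any long path a set of points that is both well spread and cheap to describe.

**Lemma 4 (Path thinning).** *Let $x_0,\dots,x_T$ lie in a metric space of diameter at most $4$, with $d(x_i,x_{i+1})\le\mu\le1$ and $d(x_0,x_T)\ge1$. Put $m=\lceil1/(12\mu)\rceil$ and $\Lambda=\log(e/\mu)$. Then the path contains points $z_1,\dots,z_m$ such that, with $C$ absolute,*
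$$\sum_{i<m}d(z_i,z_{i+1})\le26,\quad \sum_{i,j}\frac1{\mu+d(z_i,z_j)}\le\frac{Cm\Lambda^2}\mu,\quad \sum_{i,j}\frac1{(\mu+d(z_i,z_j))^2}\le\frac{Cm}{\mu^2}.$$

*Proof.* Let $K$ be the least integer with $4^K\mu\ge4$, so that $1\le K\le C\Lambda$. For $0\le k\le K$, set
$$r_k=4^k\mu,\qquad n_k=4^k\min(2^k,K).$$
All balls below are closed.

Start at $z_1=x_0$. Given $z_1,\dots,z_i$, let $k_i$ be the largest $k$ such that $B(z_i,r_k)$ contains at least $n_k$ of these points. The value $k=0$ always qualifies. Stop if $x_T\in B(z_i,2r_{k_i})$. Otherwise let $z_{i+1}$ be the point just after the path's last visit to that ball. Then $d(z_i,z_{i+1})\le3r_{k_i}$, and all later points lie outside $B(z_i,2r_{k_i})$. Let $N$ be the number of points produced.

*Length.* The balls $B(z_i,r_k)$ with $k_i=k$ are disjoint, and each contains at least $n_k$ points. So there are at most $N/n_k$ such indices, and
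$$1\le d(x_0,x_T)\le\sum_{i\le N}3r_{k_i}\le3\mu N\sum_{k=0}^K\max(2^{-k},1/K)\le12\mu N.$$
Hence $N\ge m$. There are at least $N/(2m)$ disjoint windows of $m$ consecutive points. One of them has length at most $24\mu m\le26$, and we keep that window.

*Spread.* For $k<K$, a ball of radius $r_k$ contains at most $n_{k+1}$ of the points. Indeed, if $z_j$ is the $n_{k+1}$-th point to fall in it, then $k_j\ge k+1$, which excludes all later points. Also $N\le n_K$, because $k_i=K$ stops the process. Thus every ball of radius $r_k$ contains at most $8n_k$ points. For each $i$,
$$\sum_j\big(1+d(z_i,z_j)/\mu\big)^{-p}\le\sum_{k=0}^K8n_k4^{-p(k-1)}.$$
The right side is at most $32K(K+1)$ for $p=1$, and at most $256$ for $p=2$. ∎

**Proof of Theorem 1, part 1.** Consider pairs $x=(S,t)$ with $t\in t_n\mathbb Z\cap[0,2]$, under the metric
$$d(x,x')=1-q(S,S')+|t-t'|.$$
Let $\Gamma(x)$ be the gain of $S$ for the layer $WO_t^\top$. It equals $H(O_t^\top\Pi_SO_t)-\mathbb EH$. Call $x$ *good* if $\Gamma(x)\ge C_0\mathcal A\sqrt n$.

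*Step 1: there is no long good path.* By (3), outside an event of probability $e^{-\Omega(n)}$, every pair of rotated projections has overlap $y+o(1)$, where $y=e^{-|t-t'|}q(S,S')$. Condition on such a Brownian path.

If $y\le0$, then $\xi(y)\le0$, because $b^2\le ar$. If $y>0$, then
$$1-ry\ge\max\big(\mu,\ 1-q(S,S'),\ |t-t'|/3\big)\ge(\mu+d)/5.$$
In both cases Lemma 2 gives
$$\operatorname{Cov}(\Gamma(x),\Gamma(x'))\le\frac{10a}{\mu+d}+\frac{50b^2}{(\mu+d)^2}+o(1).$$
Take any tuple satisfying the conclusions of Lemma 4. Since $m\mu\ge1/12$, the average $m^{-1}\sum_i\Gamma(z_i)$ has variance at most $C(a\Lambda^2+b^2/\mu)$ for large $n$, with $C$ absolute.

Such a tuple is determined by its times, its first subset, and at most $26\cdot2vn\le13n$ membership changes. For large $n$, the number of tuples is at most
$$n^m\,2^n\sum_{j\le13n}\binom{mn}j\le n^m(2em^{13})^n\le e^{C\Lambda n}.$$
By Lemma 1 and the Gaussian maximal inequality, with probability $1-e^{-\Omega(n)}$ all of these averages are below
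$$C\sqrt{n\Lambda(a\Lambda^2+b^2/\mu)}\le C\mathcal A\sqrt n.$$
Choose $C_0>C$. By Lemma 4, a path of good points with steps at most $\mu$ and endpoints at distance at least $1$ exists with probability at most $e^{-\Omega(n)}$.

*Step 2: a successful stable rule produces such a path.* Suppose the rule's output is good with probability at least $p>0$ along a subsequence. For fixed $\omega$, let $\chi(Q)$ indicate success, and write $Q'=O_{t_n}Q$. Let $\iota(Q,Q')$ indicate that the two outputs satisfy $1-q\le\mu/2$. The operator
$$\mathcal Tf(Q)=\chi(Q)\,\mathbb E\big[\chi(Q')\iota(Q,Q')f(Q')\mid Q\big]$$
is self-adjoint on $L^2(SO(n))$. The heat operator is positive semidefinite and fixes constants, so $\mathbb E\chi(Q)\chi(Q')\ge(\mathbb E\chi)^2$. Averaging over $\omega$ and using stability gives $\mathbb E_\omega(1,\mathcal T1)\ge p^2-o(1)$.

Let $T=2\lceil1/(2t_n)\rceil$. This is even and $o(n)$, and $Tt_n\in[1,2]$ for large $n$. Apply Jensen's inequality to the spectral measure of $\mathcal T$ and then to $\omega$:
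$$\mathbb E_\omega(1,\mathcal T^T1)\ge(p^2/2)^T=e^{-o(n)}.$$
The left side is the probability that the outputs at times $0,t_n,\dots,Tt_n$ are all good, with consecutive outputs within $\mu/2$. Since $t_n\le\mu/2$ for large $n$, this contradicts Step 1. ∎

## A5. Analysis of decaying regrowth

Call a random score vector *diffuse* if, for each $\varepsilon>0$, there is $\eta>0$ such that w.h.p. no interval of length $\eta$ contains more than $\varepsilon n$ entries.

**Lemma 5.** *Suppose two score vectors have index sets differing in $o_P(n)$ elements, and $\ell_1$ distance $o_P(n)$ on their common indices. If the first is diffuse, then their top-$k$ sets $S,S'$ differ in $o_P(n)$ elements.*

*Proof.* Fix $\varepsilon$ and its $\eta$. All but $o_P(n)$ indices are common and have scores within $\eta/4$ of each other. Call these indices typical. If $S\setminus S'$ or $S'\setminus S$ has no typical index, we are done, since the two sets have equal size. Otherwise each typical index in one is ranked oppositely to each typical index in the other. Their first scores therefore all lie within $\eta/2$ of the first vector's threshold. There are at most $\varepsilon n$ of them. ∎

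**Proof of Theorem 1, part 2.** Put $v_k=2^{-k}(1-2^{-k})$ and $q_k=1-v^{-1}\sum_{j\ge k}\alpha_jv_j$. Let $V_k$ be the variance, over $P$, of the linear part of $M_k$.

*Step 1: the value of $V_k$.* First fix the choices made before stage $k$, independently of $Q$. Let $P$ be Haar in block $k$, and let $P'$ be its image under Brownian motion on that block for time $t$. By (F2),
$$\operatorname{Cov}_{P,P'}(M_k(P),M_k(P'))=e^{-t}V_k+O(e^{-3t/2}).$$

By (3), independent completions of $P$ and $P'$ have overlap $q_k+e^{-t}\alpha_kv_k/v+o_P(1)$. If $P'$ is instead independent of $P$, the overlap is $q_k+o_P(1)$. So by Lemma 2, the expectation over $Q$ of the left side above is
$$\xi(q_k+e^{-t}\alpha_kv_k/v)-\xi(q_k)+o(1).$$
Letting $n\to\infty$ and then $t\to\infty$ gives $\mathbb EV_k\to\alpha_kv_k\xi'(q_k)/v$.

The difference between the functions $M_k$ at $Q$ and at $Q'$ is $C\|Q-Q'\|_F$-Lipschitz in the rotation that defines $P$. By (F1), $\sqrt{V_k}$ is therefore $C/\sqrt n$-Lipschitz in $Q$. A deviation of fixed size has probability $e^{-\Omega(n^2)}$. A union bound shows that $V_k$ converges uniformly over all earlier choices, including the adaptive ones.

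*Step 2: the gain.* Write $P=O^\top P_0O$. Integration by parts and (F2) give, for traceless symmetric $X$,
$$\operatorname{Cov}_P(M_k,\operatorname{tr}XP)=|\mathcal C_k|^{-1}\operatorname{tr}\big(X\,\mathbb E_O[P,\nabla M_k]\big).$$
Hence $X_k$ is a bounded deterministic multiple of the averaged commutator $\mathbb E_O[P,\nabla M_k]$. In particular $\|X_k\|\le C$.

Conjugate $G$ by an independent Haar rotation of block $k$. This preserves the law of $G$ and all earlier decisions, and it rotates $M_k$ and $X_k$. Lemma 3 therefore applies conditionally within the block. It shows that the chosen projection exceeds the average of $M_k$ by $\vartheta(2^{-k})\sqrt{\alpha_knV_k/v_k}+o_P(\sqrt n)$.

The average of $M_{k+1}$ equals the chosen value of $M_k$, and the average of $M_1$ is $\mathbb EH+O_P(1)$. The increments telescope, so in probability
$$\frac\Gamma{\sqrt n}\to\sum_{k=1}^J\alpha_k\,\vartheta(2^{-k})\sqrt{\xi'(q_k)/v},\qquad \xi'(q)=\frac{2a}{(1-rq)^2}+\frac{4b^2q}{(1-rq)^3}.$$

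For $k\le J$ we have $1-q_k\le\frac83 4^{-k}$ and $\mu\le4^{1-k}$. Thus $q_k\ge1/3$ and $1-rq_k\le7\cdot4^{-k}$. Also $\vartheta(2^{-k})\ge2^{-k}\sqrt k/C$. The $k$-th term is therefore at least $\sqrt k(\sqrt a+2^k|b|)/C_\rho$. Since $J\ge\Lambda/C$ and $2^J>\mu^{-1/2}$, the sum is at least $\mathcal A/C_\rho$.

*Step 3: stability.* Run the algorithm on $W$ and on $WO_{t_n}^\top$, for any $t_n\to0$. By (F2), $\|O_{t_n}-I\|_F=o_P(\sqrt n)$. Assume inductively that the choices before stage $k$ differ in $o_P(n)$ channels.

For a diagonal sign matrix $Z$, the commutator formula expresses $\operatorname{tr}(ZX_k)$ through averaged traces of words. Its mean is zero by block invariance. By Lemma 1(2), the vectors $\sqrt n\operatorname{diag}X_k$ in the two runs have $\ell_1$ distance $o_P(n)$.

These vectors are also diffuse. Conditionally, $X_k$ is a Haar conjugate of a bounded traceless matrix with $\langle X_k^2\rangle$ bounded below. Any two scaled diagonal entries are then asymptotically independent nondegenerate normals, by the central limit theorem for quadratic forms. So the empirical law converges to a normal law. Lemma 5 completes the induction. ∎

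## A6. Analysis of CHEX

Here $G=I+(s^2-1)P$, where $P$ is a Haar projection of rank $c=n/2$. Write $k=\lceil\delta n\rceil$.

**Proof of Theorem 2, part 1.** We show that each stage preserves $o_P(n)$ closeness between the runs on $W$ and $WO_{t_n}^\top$, for any $t_n\to0$.

*Regrowing stage.* Realize the sampling by taking the $k$ largest values of $\epsilon_j+\omega_j$. The $\omega_j$ are independent standard Gumbel variables shared by both runs. For a diagonal matrix $Z$ with entries in $\{0,\pm1\}$,
$$\sum_jZ_{jj}\epsilon_j=\operatorname{tr}Z\big(G-G\Pi_S(\Pi_SG\Pi_S+I-\Pi_S)^{-1}\Pi_SG\big).$$
Apply Lemma 1(2), comparing with $Z=0$. W.h.p. every $S$ satisfies
$$\sum_{j\notin S}|\epsilon_j-\bar\epsilon|\le C\sqrt n,$$
where $\bar\epsilon$ is the common mean. The Gumbel vector is diffuse. By Lemma 5, both regrown sets are within $o_P(n)$ of the set of the $k$ largest $\omega_j$ outside $S$.

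*Pruning stage: continuity.* Write $P=X(X^\top X)^{-1}X^\top$, with $X$ an $n\times c$ standard Gaussian matrix. For $|U|=c+k$, Proposition A.3 of [20] gives
$$\mathbb P\Big(\sigma_{\min}(X_U)\le\frac{u(k+1)}{e\sqrt{c+k}}\Big)\le u^{k+1}.$$
Choose a constant $u$ with $u^\delta<1/4$, take a union bound over $U$, and use $\|X\|=O(\sqrt n)$. Then w.h.p. every $P_{UU}$ has $c$ eigenvalues above a constant $\eta_0>0$, and $k$ zero eigenvalues.

Take a smooth $\phi$ with $\phi(0)=0$ and $\phi=1$ on $[\eta_0,1]$. On this event the leverage scores are $\psi_j(U)=\phi(\Pi_UP\Pi_U)_{jj}$. These smoothed scores have a common mean $\bar\psi$ for $j\in U$. Apply Lemma 1(2) to their signed sums. W.h.p., for all $U,U'$,
$$\sum_{j\in U\cap U'}|\psi_j(U)-\psi'_j(U')|\le C\big(\|O_{t_n}-I\|_F+\sqrt{|U\triangle U'|}\big),\qquad \sum_{j\in U}|\psi_j(U)-\bar\psi|\le C\sqrt n.\tag{4}$$
Here $\psi'$ denotes the scores in the perturbed layer.

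*Pruning stage: diffuseness.* For fixed $U$, the numbers $1-\psi_j(U)$ are the squared row norms of a Haar $(c+k)\times k$ orthonormal frame. Their average is at least $\delta$. By (4), all but $o(n)$ of them lie in $[\delta/2,1]$, uniformly in $U$.

Condition on $i\le c/2$ rows $y_1,\dots,y_i$. The next row is $(I-\sum_ly_ly_l^\top)^{1/2}$ applied to the first $k$ coordinates of a uniform unit vector in $\mathbb R^{c+k-i}$. Its squared norm is thus a $\mathrm{Beta}(k/2,(c-i)/2)$ variable times an independent factor. The logarithm of this Beta variable has density at most $C\sqrt n$.

So the squared norm falls in a given subinterval of $[\delta/2,1]$ of length $2\eta/\sqrt n$ with conditional probability at most $C\eta$. For $\varepsilon<1/8$, a given set of $\lceil\varepsilon n\rceil$ rows all do so with probability at most $(C\eta)^{\varepsilon n}$. Take a union bound over $U$, the set of rows, and $O(\sqrt n/\eta)$ overlapping intervals. For small $\eta$ the total tends to zero. Hence $\sqrt n\,\psi(U)$ is diffuse, simultaneously for all $U$.

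Lemma 5 and (4) show that pruning preserves closeness. Induction over the steps proves stability. ∎

**Proof of Theorem 2, part 2.** Let $U_0$ consist of the initial subset and the $k$ largest Gumbel variables outside it. Then $U_0$ is independent of $G$. By the preceding proof, pruning $U_0$ instead of $U$ changes $o_P(n)$ output channels. By Lemma 1(2), this changes the gain by $o_P(\sqrt n)$. We may therefore treat $U$ as fixed. Put
$$u=\tfrac12+\delta,\qquad \rho'=\frac1{1+2\delta},\qquad v'=\rho'(1-\rho').$$

Since $G^2=(s^2+1)G-s^2$, the objective on subsets of $U$ has the form treated in Section A2. Its Gram matrix is $G_{UU}$, and $B=(s^2+1)G_{UU}-s^2$. Conditionally on its spectrum, $G_{UU}$ has Haar eigenvectors. The conditioning shifts the mean of $H$ by $O_P(1)$, because $\operatorname{Var}H=O(1)$.

We now compute the parameters of this smaller problem. For a positive semidefinite $n\times n$ matrix $X$, define $\lambda_X(y)$ by $n^{-1}\operatorname{tr}X(X+\lambda_X(y))^{-1}=y$. The $S$-transform of $X$ at $-y$ is $(1-y)/(y\lambda_X(y))$. For $\Pi_U$ it is $(1-y)/(u-y)$. The matrices $G$ and $\Pi_U$ are asymptotically free [17], and $S$-transforms of free positive elements multiply [21]. In the limit,
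$$\lambda_{\Pi_UG\Pi_U}(y)=\lambda_G(y)\,\frac{u-y}{1-y},\qquad 0<y<u.\tag{5}$$
At $y=1/2$ this gives $\lambda'=2\delta s$.

Let $w(x)=\lambda'x/(x+\lambda')^2$. Let $\Sigma[f]$ be the limit of $n^{-1}\operatorname{tr}f(G_{UU})$. The logarithmic derivative of the left side of (5) at $y=1/2$ is $-1/\Sigma[w]$, and that of $\lambda_G$ is $-(s+1)^2/s$. Therefore
$$1/\Sigma[w]=s+1/s+1/\delta.$$
Next, $\lambda'w(x)/x=\lambda'/(x+\lambda')-w(x)$, and $\Sigma[\lambda'/(x+\lambda')]=\delta$. It follows that
$$\frac{\Sigma[w/x]}{\Sigma[w]}=\frac{\delta(s+1/s)}{2\delta s}=\frac{1+s^{-2}}2 .$$

The matrix $g$ of the smaller problem has trace zero. In the limit it is therefore the function
$$g(x)=s^2w(x)\Big(\frac{1+s^{-2}}2-\frac1x\Big),\qquad\text{so}\qquad g(1)=-\frac{\delta s(s^2-1)}{(1+2\delta s)^2}.$$

Leverage pruning uses $\Phi=\mathbf 1_{\{G_{UU}>1\}}-\rho'$. With traces normalized on $U$, we have $\langle\Phi^2\rangle\to v'$ and $\langle g\Phi\rangle\to-(1-\rho')g(1)$. Lemmas 2 and 3, in dimension $|U|\sim un$, give
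$$\frac\Gamma{\sqrt n}\to\sqrt{2u}\;\vartheta(\rho')\,\frac{(1-\rho')\,|g(1)|}{v'^{3/2}}.$$
Substituting $u$, $\rho'$ and $v'$ gives (2). ∎

**Proof of Theorem 2, part 3.** Put $\delta=y/s$ and use $\vartheta(1-p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$. Locally uniformly in $y>0$,
$$\frac{\gamma(s,y/s)}{s^{3/2}\sqrt{\log s}}\to\frac{2y^{3/2}}{(1+2y)^2}.$$
For all $0<y\le s/2$, the left side is at most $Cy^{3/2}(1+2y)^{-2}\sqrt{\log(s/y)/\log s}$. So the maximizing $y$ stays in a compact subset of $(0,\infty)$. The limit has its unique maximum at $y=3/2$, with value $3\sqrt6/32$. ∎

## A7. Limitation

The results concern Frobenius reconstruction of a single frozen layer, and make no claim about accuracy after training. The gain is a second-order term, and $n\to\infty$ is taken before $s\to\infty$. Stability of CHEX is proved only for two-level spectra and a fixed number of steps. Algorithm 2 uses exact averages, and we do not analyze its running time. Theorem 1 leaves open whether an efficient rule that is not stable can do better.
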